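# The Number of Branching Values in Branch and Cut for Nonconvex Quadratically Constrained Quadratic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the branch and cut algorithm of Audet, Hansen, Jaumard and Savard, each branching value is stored once and shared by all nodes. We ask how close a branching rule can come to the fewest values that prove a given lower bound. Consider a problem with $n$ nonlinear variables of range at most $D$, whose quadratic forms span a space of dimension $d$, relaxed term by term with tolerance $\epsilon\le D^2/4$. Suppose that some partition of the ranges into $K$ intervals in all proves the bound with this tolerance. We give a randomized rule that knows neither the bound nor the partition, and reaches the bound after creating $O(\min\{n,d\}\,K\log(D^2/\epsilon))$ values in expectation. If all quadratic terms are squares, the logarithm becomes $\log\log(D^2/\epsilon)$. For small $\epsilon$, both ratios to $K$ are optimal up to a constant among rules that learn about the linear constraints only from relaxed solutions, with ties broken adversarially. The results concern branching values, not the number of nodes.

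**Key words:** Nonconvex quadratic programming, branch and cut, branching rules, piecewise relaxation, competitive analysis.

## 1 Introduction

Exact methods for the nonconvex quadratically constrained quadratic programming problem (QQP) replace squares and products by linear estimations, which they improve by splitting the ranges of the variables. Audet, Hansen, Jaumard and Savard [3] keep a single relaxation for the whole tree. Each branching value $\alpha$ of a variable $x_i$ enters it permanently, as a variable $\delta_i(\alpha)$ with its cuts, and later nodes reuse it. The size of the relaxation thus depends on the number of *distinct* branching values. This can be far below the number of nodes: their largest test uses 235 values for 2847 nodes.

For each instance and each lower bound that can be proved by branching, some smallest set of values suffices. How close to it can one come by looking only at the relaxed solutions met along the way?

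We write the problem as

$$QQP\qquad \min_{x\in X}\ Q^0(x)\quad\text{s.t.}\quad Q^k(x)\le b_k\ \ (\text{or}=b_k),\qquad k=1,\dots,\bar k .$$

The quadratic terms involve the variables $x_1,\dots,x_n$, and other variables may appear linearly. We assume that $\ell_i\le x_i\le u_i$ on $X$, with $0<u_i-\ell_i\le D$, for $i\le n$. The set $X$ is kept intact in all relaxations. It is usually a polyhedron, but our upper bounds hold for any set over which the relaxations can be solved.

Let $T$ be the set of terms $x_ix_j$, $i\ge j$, that occur in the problem, and $q^k\in\mathbb R^T$ the vector of their coefficients in $Q^k$. For a tolerance $0<\epsilon\le D^2/4$, set

$$\mathcal Q=\operatorname{span}\{q^0,\dots,q^{\bar k}\},\qquad d=\dim\mathcal Q\le\bar k+1,\qquad \kappa=\min\{n,d\},\qquad R=D^2/\epsilon .$$

Let $K$ be $n$ plus the least number of values that prove a given bound with tolerance $\epsilon$ (Definition 2.1). Logarithms are in base 2.

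The answer has three parts. First, a randomized choice of the branching variable, followed by bisection, reaches the bound with $O(\kappa K\log R)$ values in expectation. For a fixed number of quadratic constraints, the ratio to $K$ depends neither on $n$ nor on the coefficients, and no regularity of the optimum is needed. Second, if all terms are squares, a rule that adds three values at a time needs only $O(\kappa K\log\log R)$. Third, both ratios are best possible for small $\epsilon$, among rules that see $X$ only through adversarially chosen optimal relaxed solutions.

Section 2 surveys earlier work, defines $K$, and shows that branching on the largest error can lose a factor of order $\sqrt n$. Sections 3 and 4 select the branching variable and the branching values. Section 5 assembles the algorithm and proves the upper and lower bounds.

## 2 Relaxations with Shared Branching Values

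### 2.1 Survey

The estimations used here are those of McCormick [15] and of Al-Khayyal and Falk [2]. Sherali and Tuncbilek [17] branch on a variable of largest discrepancy. So do Audet *et al.* [3], who choose the value by minimizing a local error. Belotti *et al.* [6] and Dey, Han and Wang [10] adapt strong branching to continuous variables. Speakman and Lee [18] minimize the volume of the resulting relaxations. These criteria assess one branching at a time.

Shared values also occur in partitioning methods, which solve a sequence of mixed-integer relaxations. Nagarajan *et al.* [16] add points around the current solution, at a fixed fraction of the length of its interval, and prove convergence. Burlacu, Geißler and Schewe [7] prove convergence for adaptive simplicial refinement. Kannan, Nagarajan and Deka [13] pose the problem of finding the best partition with a given number of points, and approach it by local optimization and learning. In the worst case, $O(n\sqrt R)$ equally spaced values bring all errors below $\epsilon$. We know of no published bound for QQP in terms of the best partition of the instance.

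Such comparisons exist elsewhere. Hansen, Jaumard and Lu [11] show that Piyavskii's univariate Lipschitz algorithm is within a constant factor of a best possible one. Bachoc, Cesari and Gerchinovitz [4] treat several variables, with factors exponential in the dimension. Daskalakis, Diakonikolas and Yannakakis [9] study the approximation of a convex plane curve. They show that the chord algorithm has ratio $\Theta(\log(1/\epsilon)/\log\log(1/\epsilon))$, and that every algorithm in their oracle model has ratio $\Omega(\log\log(1/\epsilon))$.

Two of our tools have antecedents. The weights of Section 3 are the sensitivities of Langberg and Schulman [14], and bounding their sum by an Auerbach basis is standard in sampling for regression; see Dasgupta *et al.* [8]. The double logarithm of Section 4.1 comes from superlinear shrinking of an interval, as in Abbott's root refinement [1].

### 2.2 Grids and Certificates

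Let $v_i$ estimate $x_i^2$ and $w_{ij}$ estimate $x_ix_j$. We work with the *errors* $e_{ii}=v_i-x_i^2$ and $e_{ij}=w_{ij}-x_ix_j$, so that the linearization of $Q^k$ is

$$[Q^k]_\ell=Q^k(x)+q^k\cdot e .$$

A *relaxed point* is a pair $(x,e)\in X\times\mathbb R^T$ that satisfies the linearized constraints. Its *value* is $[Q^0]_\ell$. A term $t$ is *loose* if $|e_t|>\epsilon$.

A fixed finite set of globally valid cuts, such as products of linear constraints or paraboloid cuts from [3], may be counted among the constraints. This can increase $d$, but $\kappa$ never exceeds $n$.

A *grid* $S$ consists of finite sets $S_i\subset[\ell_i,u_i]$ containing $\ell_i$ and $u_i$. The intervals between consecutive elements are its *cells*. Its *size* is the total number of cells, that is, $n$ plus the number of variables $\delta_i(\alpha)$.

Let $L_i$ and $U_i$ be the distances from $x_i$ to the nearest elements of $S_i$ below and above it. Both are zero if $x_i\in S_i$. The tangent, secant and McCormick inequalities on the cells containing $x$ read

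$$0\le e_{ii}\le L_iU_i,\qquad -\min\{L_iL_j,U_iU_j\}\le e_{ij}\le\min\{L_iU_j,U_iL_j\}\quad(i\ne j).\tag{1}$$

Put $h_i=L_i+U_i$. The minimum of two nonnegative numbers is at most their geometric mean, so (1) implies, for squares and products alike,

$$|e_{ij}|\le h_ih_j/4.\tag{2}$$

**Definition 2.1** *A relaxed point* survives *the grid $S$ if all its loose terms satisfy (1). The grid* certifies *$\zeta\in\mathbb R\cup\{+\infty\}$ if no surviving point has value less than $\zeta$. The least size of such a grid is denoted by $K(\zeta)$.*

Consider any branching tree that proves the bound $\zeta$ with tolerance $\epsilon$. This means that no leaf contains a relaxed point of value less than $\zeta$ whose loose terms satisfy (1) for the box of that leaf. Every product of cells of the grid formed by its branching values lies in a leaf, and (1) only tightens on a smaller box. Hence this grid certifies $\zeta$. Conversely, a certifying grid yields such a tree. So $K(\zeta)-n$ is the least number of distinct branching values over all these trees.

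The tolerance has a limited effect. Setting the errors of the terms that are not loose to zero changes $[Q^k]_\ell$ by at most $\epsilon\|q^k\|_1$. Thus a grid certifies $\zeta$ whenever its exact piecewise relaxation, with each constraint loosened by that amount, has value at least $\zeta+\epsilon\|q^0\|_1$.

### 2.3 Branching on the Largest Error

The usual choice of variable can be wasteful even when $d=1$ and all quadratic coefficients are equal.

**Example 2.2** Let $m\ge2$, $h=m^{-3/2}$, $\epsilon=h^2/4$ and $\zeta=-mh^2/2$. Minimize $y-\sum_{i=0}^m x_i^2$ over the convex set

$$X=\Big\{(x,y):\ x_0\in[0,1],\ \ x_1,\dots,x_m\in[-h,h],\ \ y\ge x_0^2+\sum_{i=1}^m|x_i|\Big\}.$$

Split the range of $x_0$ into $m$ equal cells, and the other ranges at 0. A surviving point has $e_{00}\le mh^2/4$, and $|x_i|-x_i^2-e_{ii}\ge-\epsilon$ for $i\ge1$. Its value is at least $\zeta$, so $K(\zeta)\le3m$.

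Now take a node where only $x_0$ has been branched on, and where its range has length $H>2h$. The optimal relaxed point has $e_{00}=H^2/4>h^2$ and $e_{ii}=h^2$ for $i\ge1$. Its value is below $\zeta$, and the largest error rule branches on $x_0$ again. However the values are chosen, at least $m^{3/2}/2-1$ are created before the bound $\zeta$ is reached. The rule developed below creates $O(m\log\log m)$ in expectation. ∎

## 3 Selection of the Branching Variable

Fix a relaxed point $(x,e)$ whose set $T'$ of loose terms is not empty. Define

$$V=\{(q_te_t)_{t\in T'}:\ q\in\mathcal Q\},\qquad s_t=\max\{|f_t|:\ f\in V,\ \|f\|_1\le1\}.$$

Thus $s_t$ is the largest share that term $t$ can have in the total absolute error of a linear combination of the $Q^k$. It is positive and can be computed by linear programming. If $\mathcal Q$ is spanned by a single vector $q$, then $s_t$ is proportional to $|q_te_t|$.

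**Selection of the branching variable.** Let $\rho_i$ be the smaller of 1 and the sum of $s_t$ over the loose terms containing $x_i$. Draw $i$ with probability proportional to $\rho_i$. ∎

**Proposition 3.1** *We have $\sum_{t\in T'}s_t\le d$, and hence $\sum_i\rho_i\le2\kappa$.*

**Proof:** Among the bases of $V$ made of vectors with $\|f\|_1\le1$, choose $f^1,\dots,f^{d'}$ with the largest absolute determinant. Here $d'\le d$. By Cramer's rule, every $f\in V$ with $\|f\|_1\le1$ is a combination of these vectors with coefficients in $[-1,1]$. Therefore $s_t\le\sum_j|f^j_t|$, and summing over $t$ gives the first claim. A term contains at most two variables, so $\sum_i\rho_i\le\min\{n,2d\}$. ∎

Let $S^*$ be a grid unknown to the algorithm. Call a loose term *critical* if (1), written for $S^*$, is violated when $e_t$ is replaced by $2e_t$. The next proposition shows that the critical terms carry much weight, for every certifying grid at once.

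**Proposition 3.2** *Suppose that $S^*$ certifies $\zeta$ and that $(x,e)$ has value less than $\zeta$. Then the set $G$ of critical terms satisfies $\sum_{t\in G}s_t>1/2$.*

**Proof:** Suppose not, and let $B=T'\setminus G$. Every $f\in V$ satisfies $\sum_{t\in G}|f_t|\le\|f\|_1/2$, and therefore

$$\sum_{t\in G}f_t\le\sum_{t\in B}|f_t| .$$

The right-hand side is the support function of the compact convex set of functionals $f\mapsto\sum_{t\in B}\eta_tf_t$ on $V$, with $\eta\in[-1,1]^B$. By the separation theorem, some such $\eta$ satisfies

$$\sum_{t\in G}f_t=\sum_{t\in B}\eta_tf_t\qquad\text{for all }f\in V.$$

Set $e'_t=0$ for $t\in G$, $e'_t=(1+\eta_t)e_t$ for $t\in B$, and $e'_t=e_t$ for $t\notin T'$. Then $q\cdot e'=q\cdot e$ for every $q\in\mathcal Q$. So $(x,e')$ satisfies all linearized constraints, equalities included, and has the same value as $(x,e)$.

The interval that (1) allows for a term under $S^*$ always contains 0. For $t\in B$ it also contains $2e_t$, and hence $e'_t$. The terms outside $T'$ are still not loose. Thus $(x,e')$ survives $S^*$, a contradiction. ∎

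## 4 Selection of the Branching Values

Values are created only at relaxed points that survive the current grid $S$, which starts from $S_i=\{\ell_i,u_i\}$. A variable with $\rho_i>0$ then belongs to a loose term satisfying (1), so it lies in the interior of a cell $[a,b]$. A *step* refines that cell.

A variable is *coupled* if it occurs in a product of two distinct variables, and *separable* otherwise. For each kind we describe the step, define when it is *useful* with respect to $S^*$, and bound the number of useful steps. These bounds hold for every sequence of surviving points. We write $m_i$ for the number of cells of $S_i^*$, and $L_i^*,U_i^*$ for the distances in $S^*$.

### 4.1 Refinement of the Square Function

**Step on a separable variable.** Let $r=\sqrt{2e_{ii}}$. Add to $S_i$ those of the values $x_i-r$, $x_i$ and $x_i+r$ that lie strictly between $a$ and $b$. ∎

The step is *useful* if $L_i^*U_i^*<r^2$. Since $e_{ii}>0$, this says exactly that the term $x_i^2$ is critical.

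**Lemma 4.1** *A sequence in $[R^{-2},R^2]$ whose consecutive members $z,z'$ satisfy*

$$z'\le\min\{z/\sqrt2,\ \sqrt z,\ 6z^{3/2}\}$$

*has length $O(\log\log R)$.*

**Proof:** The sequence is decreasing. While $z\ge2$, the number $\log z$ lies in $[1,2\log R]$ and is at least halved at each move. At most 15 members lie between $1/72$ and 2. Once $z\le1/72$, the number $\log(1/(36z))$ lies in $[1,2\log R]$. It grows by a factor of at least $3/2$ at each move, because $36z'\le(36z)^{3/2}$. ∎

**Proposition 4.2** *The number of useful steps on a separable variable $x_i$ is $O(m_i\log\log R)$.*

**Proof:** It suffices to bound by $O(\log\log R)$ the number of useful steps for which $x_i$ lies in a given half of a given cell of $S_i^*$. After a translation and possibly a reflection, that cell is $[0,H]$ and the position $\xi$ of $x_i$ lies in $[0,H/2]$.

For such a step, let $[a,b]$ be the current cell, $h=b-a$ and $e=e_{ii}$. Survival gives $\epsilon<e\le(\xi-a)(b-\xi)$, and usefulness gives $\xi(H-\xi)<r^2$. Hence

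$$\xi<r\le h/\sqrt2,\qquad \xi H/2<r^2\le2(\xi-a)(b-\xi).\tag{3}$$

If $H\le\epsilon/D$, there is at most one such step. Indeed, any later position is within $H$ of a grid value, which forces $e\le HD\le\epsilon$. So assume that $D/H<R$. We distinguish three cases. Primes refer to the next step of the same case. Steps made in between only refine the grid.

*Case 1: $a<0$.* The current cell contains 0 in its interior, and $\xi-r<0\le\xi$. The next cell of this case therefore lies in $[\xi-r,\xi]$, so $h'\le r$ and $b'\le\xi$.

Let $z=hb/H^2$. Since $\epsilon<e\le hb\le D^2$, we have $z\in[R^{-1},R^2]$ and $r/H\le\sqrt{2z}$. Moreover $z'\le r\xi/H^2$, which we bound in three ways:

- from $r\le h/\sqrt2$ and $\xi\le b$, we get $z'\le z/\sqrt2$;
- from $\xi/H\le1/2$, we get $z'\le\sqrt z$;
- from $\xi/H<2r^2/H^2\le4z$, we get $z'\le6z^{3/2}$.

Lemma 4.1 applies.

In the other two cases $a\ge0$. Then $0<\xi-a\le\xi$, and (3) yields

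$$b-\xi>H/4.\tag{4}$$

*Case 2: $a\ge0$ and $r\le H/4$.* By (4), both $\xi$ and $\xi+r$ become grid values. The intervals $[0,\xi]$ and $[\xi,\xi+r]$ have length at most $H/4$. By (4) again, the next cell of this case is longer than that, so it lies to their right. Thus $\xi'>r$, and (3) gives $r'^2>rH/2$.

The numbers $z=H/(2r)$ therefore satisfy $z'<\sqrt z$. They lie in $[2,R]$, so there are at most $1+\log\log R$ of them.

*Case 3: $a\ge0$ and $r>H/4$.* Let $c=H/4$ if $\xi\le H/4$, and $c=H/2$ otherwise. We count the steps separately for the two values of $c$. By (4),

$$a<\xi\le c<\min\{b,\xi+r\}.$$

The next cell with the same $c$ also contains $c$ in its interior. It therefore lies in $[\xi,\xi+r]$, and $h'\le r$.

Let $z=h/H$, which lies in $[1/4,R]$. By (3), $r\le h/\sqrt2$ and $r^2\le2\xi h\le Hh$. Hence $z'\le z/\sqrt2$ and $z'\le\sqrt z\le6z^{3/2}$. Lemma 4.1 applies again. ∎

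Bisection does not achieve this bound. Take $x\in[0,1]$, the constraint $y\le x^2$, and let $X$ be the single point $(1/3,\,1/9+2\epsilon)$. One value certifies infeasibility, whereas bisection needs $\frac12\log(1/\epsilon)-O(1)$.

### 4.2 Refinement of the Product of Two Variables

**Step on a coupled variable.** Add the midpoint of $[a,b]$ to $S_i$. ∎

Let $\Delta_i=\min\{L_i^*,U_i^*\}$. The step is *useful* if $\Delta_i<h_i$.

**Proposition 4.3** *The number of useful steps on a coupled variable $x_i$ is at most $6m_i\log R$.*

**Proof:** All cells of $S_i$ come from repeated bisection. By (2), a cell on which a step is made has length $h>4\epsilon/D$, which leaves at most $\log R$ possible lengths. In a useful step, the cell meets the open interval $(\sigma-h,\sigma+h)$ for some $\sigma\in S_i^*$. For given $h$ and $\sigma$, at most three cells do so. Finally, $S_i^*$ has at most $2m_i$ elements, and no cell is bisected twice. ∎

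The selections of variable and values combine as follows.

**Proposition 4.4** *Suppose that $S^*$ certifies $\zeta$, and that $(x,e)$ survives $S$ and has value less than $\zeta$. Then the step on the randomly selected variable is useful with probability greater than $1/(4\kappa)$.*

**Proof:** We claim that every critical term contains a variable on which the step would be useful. For the square of a separable variable this is the definition. Otherwise, let $x_ix_j$ be a critical term in coupled variables, possibly with $i=j$. For $S^*$, the bound in (1) on the side of $e_{ij}$ has absolute value at least $\Delta_i\Delta_j$. With (2), this gives

$$\Delta_i\Delta_j<2|e_{ij}|\le h_ih_j/2 ,$$

so $\Delta_i<h_i$ or $\Delta_j<h_j$. This proves the claim.

The sum of $\rho_i$ over these variables is thus at least $\min\{1,\sum_{t\in G}s_t\}$, which exceeds $1/2$ by Proposition 3.2. The sum over all variables is at most $2\kappa$ by Proposition 3.1. ∎

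## 5 Branch and Cut Algorithm

### 5.1 Description of the Algorithm

We keep the framework of [3] and change its branching step. To *evaluate* a node, solve its relaxation, adding cuts until the loose terms of the optimal solution satisfy (1) for the box of the node. This solution is the *current point*. If the relaxation is infeasible, discard the node. If no term is loose, update the incumbent and discard the node. Otherwise, store the node in a list. Let $\epsilon_z\ge0$ be the objective tolerance.

**ALGORITHM.**

*Initialization.* Set $S_i=\{\ell_i,u_i\}$ for all $i$, and evaluate the root.

*Enumeration.* While the list contains a node whose value is below the incumbent value minus $\epsilon_z$, do the following.

- Remove a node of least value.
- *Reuse.* If its current point does not survive $S$, take a loose term that violates (1). Branch on a value of $S$ lying strictly inside the node's range for one of the variables of this term.
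- *Creation.* Otherwise, draw a variable as in Section 3, make the step of Section 4, and branch on one of the new values.
- Evaluate both sons. ∎

The value needed for reuse exists, because the term satisfies (1) for the box but not for the grid. By (1) and (2), each creation step adds a value farther than $\epsilon/D$ from all earlier values of its variable. Hence the grid stays finite, and so does the tree.

### 5.2 Number of Branching Values

**Theorem 5.1** *There is an absolute constant $C$ with the following property. For every instance of QQP as in Section 1 and every $\zeta$ with $K(\zeta)<\infty$, the expected number of values created at current points of value less than $\zeta$ is at most*

$$C\,\kappa\,K(\zeta)\log R .$$

*If all terms are squares, it is at most*

$$C\,\kappa\,K(\zeta)\log\log R .$$

**Proof:** Fix a grid $S^*$ of size $K(\zeta)=\sum_im_i$ that certifies $\zeta$. Let $A_p$ be the event that a $p$-th creation step is made at a point of value less than $\zeta$. Let $B_p$ be the event that this step is made and is useful. Conditioning on the history before the draw, Proposition 4.4 gives $\Pr(A_p)\le4\kappa\Pr(B_p)$.

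Summing over $p$, the expected number of these steps is at most $4\kappa$ times the expected number of useful steps. Propositions 4.2 and 4.3 bound the number of useful steps in every run. Each step creates at most three values. ∎

Since a node of least value is always selected, the theorem covers all values created before the lower bound reaches $\zeta$, or before the algorithm stops. If an incumbent of value $z$ is known at the start and $K(z-\epsilon_z)$ is finite, it covers the whole run.

The proof uses only that the points survive the current grid. The same bounds therefore hold for a partitioning method that refines its grid by this rule. There they also bound the expected number of mixed-integer relaxations solved before the bound $\zeta$ is reached.

The first bound can be attained deterministically, by a charging device in the manner of Bar-Yehuda and Even [5]. Treat all variables as coupled, and give each cell a credit, initially 0. At a creation step, raise the credits of the cells containing the $x_i$ at rates $\rho_i$ until one equals 1, and bisect that cell. Until the bound is reached, more than a fraction $1/(4\kappa)$ of all credit goes to the cells counted in the proof of Proposition 4.3. Each cell holds at most one unit, and each bisection uses one. Hence at most $24\kappa K(\zeta)\log R$ values are created.

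Every QQP also has a formulation with squares only and $d=1$, namely the canonical d.c. form (see Horst and Tuy [12]). Write the objective and the equalities as inequality constraints. Add to each a multiple of $\sum_ix_i^2-y$ large enough to make it convex, and place it in $X$ together with $y\ge\sum_ix_i^2$. The only remaining constraint is $y\le\sum_ix_i^2$. For this formulation the ratio is $O(\log\log R)$, whatever $n$ and $\bar k$. Note, however, that $K(\zeta)$ itself depends on the formulation.

Any explicit certificate now gives a bound for the algorithm, as in the following case.

**Corollary 5.2** *Let $\bar k=0$ and let $x^*$ be optimal, with value $z^*$. Suppose that $Q^0(x)\ge z^*+\mu\sum_{i\le n}(x_i-x_i^*)^2$ on $X$, with $\mu>0$. Let $\Lambda$ be the largest sum of $|q_t^0|$ over the terms containing one variable. Then the expected number of values created before the bound $z^*-2n\Lambda\epsilon$ is reached is*

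$$O\big(n(1+\sqrt{\Lambda/\mu})\log^2R\big).$$

**Proof:** Let $\eta=\min\{1,\sqrt{\mu/\Lambda}\}$. Form a grid from the bounds, the values $x_i^*$, and those values $x_i^*\pm2\sqrt\epsilon(1+\eta)^p$, $p=0,1,\dots$, that lie within the bounds. Its size is $O(n\eta^{-1}\log R)$, and $h_i^2\le4\epsilon+\eta^2(x_i-x_i^*)^2$ at every point. By (2), a surviving point satisfies

$$|q^0\cdot e|\le n\Lambda\epsilon+\frac\Lambda4\sum_ih_i^2\le2n\Lambda\epsilon+\mu\sum_i(x_i-x_i^*)^2 .$$

So this grid certifies the stated bound, and Theorem 5.1 applies with $\kappa=1$. ∎

### 5.3 Optimality of the Ratios

A *refinement rule* knows the $Q^k$, the $b_k$, the bounds, $\epsilon$ and $\zeta$, but not $X$. It starts from $S_i=\{\ell_i,u_i\}$. As long as its grid does not certify $\zeta$, it is shown a surviving point of value less than $\zeta$, and it adds one or more values. It may place them anywhere, use the whole history, and randomize.

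The rule of Sections 3 and 4 is of this kind, and the bounds of Theorem 5.1 hold for it however the points are chosen. In the instances below the objective is zero, so every point shown is optimal for the current relaxation.

**Theorem 5.3** *Let $1\le d\le m$ be integers, and let $\epsilon$ be small enough in terms of $m$. For every refinement rule, and in each of the cases below, there is an infeasible instance with $X$ a polytope, $D=1$, $\dim\mathcal Q=d$ and $K(+\infty)\le4m$. There is also a way of choosing the points shown such that the expected number of values added is at least*

*i- $\frac1{12}\,dm\log\log(1/\epsilon)$, where $n=d$ and all terms are squares;*

*ii- $\frac1{42}\,dm\log(1/\epsilon)$, where $n=2d$ and all terms are products.*

**Proof:** There are $d$ blocks. Each has variables $x,x'\in[0,1]$ and $y\in[0,2]$, and one constraint $y\le xx'$. In case *i*, $x$ and $x'$ denote the same variable.

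*Instances.* Let $\Sigma\subset[0,1]$ consist of 0, 1 and $m$ other points. Define

$$\varphi(x,x')=\max\ (\tau-x)(x'-\sigma),$$

where the maximum is over the pairs $\sigma\le\tau$ of equal or consecutive elements of $\Sigma$. The function $xx'+\varphi$ is the maximum of the affine functions $\sigma x+\tau x'-\sigma\tau$. Hence

$$P_\Sigma=\{(x,x',y):\ 0\le x'\le x\le1,\ \ xx'+\varphi(x,x')+2\epsilon\le y\le2\}$$

is a polytope. The set $X$ restricts one *hidden* block to $P_\Sigma$, and imposes only the bounds on the other blocks.

Use $\Sigma$ as the grid of $x$ and $x'$ in the hidden block, with distances $L,U$ and $L',U'$. If some $\sigma\in\Sigma$ lies in $[x',x]$, then $LU'\le(x-\sigma)(\sigma-x')\le\varphi$. Otherwise $x$ and $x'$ lie inside one cell $[\sigma,\tau]$, and $UL'=(\tau-x)(x'-\sigma)\le\varphi$. In both cases $\varphi\ge0$.

The error of a relaxed point in this block is at least $\varphi+2\epsilon$. The term is thus loose and violates (1). So the instance is infeasible, and $K(+\infty)\le2d+2m\le4m$.

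*Random choice.* For each block and each $c=1,\dots,m$, draw a *chain* of intervals $J_0\supset J_1\supset\dots\supset J_\lambda$. Here $J_0=[(c-1)/m,c/m]$. The interval $J_p$ is centered at the first or the third quarter point of $J_{p-1}$, according to an independent fair coin. Its length $g_p$ and a number $\theta_p$ are given by

$$\text{case }i:\quad g_p=g_{p-1}^2/16,\quad\theta_p=g_p;\qquad\qquad\text{case }ii:\quad g_p=g_{p-1}/8,\quad\theta_p=g_p^2 .$$

Let $\lambda$ be the last index with $\theta_\lambda\ge4\epsilon$. Since $\theta_p$ equals $16(16m)^{-2^p}$ in case *i* and $64^{-p}m^{-2}$ in case *ii*, for small $\epsilon$ we have, respectively,

$$\lambda\ge\tfrac12\log\log(1/\epsilon),\qquad \lambda\ge\tfrac17\log(1/\epsilon).\tag{5}$$

Choose the hidden block uniformly and independently. Let $\Sigma$ consist of 0, 1 and the midpoints of its $m$ intervals $J_\lambda$.

*Witnesses.* For $1\le p\le\lambda$, the *witness* of $J_p$ is the following point of its block. In case *i*, $x$ is the midpoint of $J_p$. In case *ii*, $[x',x]=J_p$. The error is $\theta_p$, and $y=xx'+\theta_p$.

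In the hidden block, $J_p$ contains exactly one element $\sigma^*$ of $\Sigma$, in its interior. In case *i*, $\sigma^*$ is an end of a cell of $\Sigma$ containing $x$, so $\varphi\le|x-\sigma^*|\le\theta_p/2$. In case *ii*, only the pair $\sigma=\tau=\sigma^*$ gives a positive product, so $\varphi\le g_p^2/4$. In both cases $\varphi+2\epsilon\le\theta_p$, and the witness belongs to $P_\Sigma$.

In any block, suppose that the interior of $J_{p-1}$ contains no grid value of that block. Then the distances from the witness to the grid are at least $g_{p-1}/4$ in case *i*, and at least $g_p$ in case *ii*. The witness therefore satisfies (1).

*Points shown.* The *depth* of a chain is the number of intervals among $J_0,\dots,J_{\lambda-1}$ whose interior contains a grid value of its block. A block is *exhausted* when all its chains have depth $\lambda$.

In a block that is not exhausted, take the first chain of depth $p<\lambda$ and show the witness of $J_{p+1}$. In an exhausted block, show the origin with zero error. This choice does not depend on which block is hidden. As long as the hidden block is not exhausted, it gives a surviving relaxed point.

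*Counting.* Run this process without reference to the hidden block, until all blocks are exhausted, and insert the values of the rule one at a time. For a chain of depth $p$, only the intervals up to $J_{p+1}$ need have been drawn. The later coins are still independent and fair.

A new value affects at most one chain. For $j\ge2$, it raises the depth by $j$ or more only if it lies in $J_{p+j-1}$. This has conditional probability at most $2^{-(j-2)}$, because the two candidate intervals at each level are disjoint. The expected increase of the sum of all depths is thus at most $1+\sum_{j\ge2}2^{-(j-2)}=3$ per value.

Let $N_j$ be the number of values inserted when $j$ blocks are first exhausted, with $N_j=\infty$ if this never happens. At that time the sum of the depths is at least $jm\lambda$. Summing the expected increases gives $3\,\mathbb E N_j\ge jm\lambda$.

The hidden block is uniform and independent of this process. So the expected number of values added until it is exhausted is at least

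$$\frac1d\sum_{j=1}^d\frac{jm\lambda}3\ \ge\ \frac{dm\lambda}6 .$$

Some fixed choice of the chains and the hidden block attains this average. The result follows from (5). ∎

Theorem 5.3 does not cover rules that inspect $X$ or solve auxiliary relaxations, such as strong branching, and its proof uses ties among optimal solutions. Whether such rules, or unique optima, allow smaller ratios is left open. So is the effect of the present rule on the number of nodes, which we have neither bounded nor tested numerically.
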